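\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ai}{\operatorname{Ai}}

\begin{document}

\title{Terminal behavior of driftless processes\\ aligned at failure events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A marker that is aligned at failure events and averaged often changes faster and faster as failure approaches. This can happen without any drift, because failure selects the stretch of path that is averaged. We determine how much terminal behavior selection can create. For a continuous martingale with volatility at most $\sigma$, an accelerating backward rate $r$ is impossible if the upper limit of $\int_s^{\tau_0}r^2(u)\,du/\log(1/s)$ as $s\downarrow0$ exceeds $2\sigma^2$. Below this threshold, a Brownian marker reproduces the curve exactly near failure, at a stopping time with any prescribed distribution of bounded hazard. Any fixed number of moments of the corresponding time-to-death model can be matched as well. The steepest possible backward mean at lag $u$ is $\sigma\sqrt{8u}\{1-(0.562\ldots+o(1))\log^{-2/3}(1/u)\}$. We also give a lower bound on drift that can be estimated from left truncated and right censored data, and show that no such ceiling holds for recurrent events.
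\end{abstract}

\section{Introduction}\label{sec1}

Falling CD4 counts before AIDS and rising hospital use before death are usually displayed by placing time zero at the failure event. Chan and Wang (2010) formalized such displays as backward processes and estimated their means nonparametrically from incident and prevalent cohorts. Models in this time scale have since been developed by Chan and Wang (2017), Dempsey and McCullagh (2018) and Kong et al.\ (2018), among others. It is tempting to read an accelerating backward mean as evidence of a terminal phase in which the marker drifts. However, if failure tends to follow an unfavorable run of a purely random marker, the aligned paths will share that run.

The phenomenon is familiar in other fields; see Paninski (2006) on spike-triggered averages, Schurger, Sitt and Dehaene (2012) on readiness potentials and Boettiger and Hastings (2012) on ecological warning signals. These studies examine particular failure mechanisms. Two results in probability allow arbitrary mechanisms. For a single lag $u$, Bayraktar and Zhou (2017) showed that the largest mean Brownian increment over the $u$ time units before a stopping time, within a fixed horizon, is asymptotic to $\sqrt{2u\log(1/u)}$. Their stopping time changes with $u$, so this does not describe a curve. Pitman and Tang (2015) studied which path laws can be found in Brownian motion by a random shift, leaving the distribution of the shift free. In a follow-up study, one failure time generates the entire curve, and its distribution is estimated from the data.

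In this paper we ask which backward mean functions can be produced by a driftless marker with a given survival distribution. To our knowledge this question has not been considered. We find a sharp threshold for accelerating curves, realize the curves below it exactly, and identify the steepest curve to second order.

Several ideas in the proofs come from elsewhere. Bounding selection bias by an entropy follows Russo and Zou (2016). Our construction is a bounded, nonanticipating variant of the multiplicative chaos of Kahane (1985), viewed through random shifts as in Shamov (2016), and our threshold corresponds to Kahane's critical value. Airy corrections of the kind we obtain were found for branching processes with decreasing variance by Mallein (2015) and Maillard and Zeitouni (2016), whose barrier method we adapt.

Section \ref{sec2} formulates the problem and Section \ref{sec3} gives the main results. Section \ref{sec4} treats incomplete follow-up and recurrent events. Examples and remarks follow in Sections \ref{sec5} and \ref{sec6}, and the proofs are in the Appendix.

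\section{Drift and selection}\label{sec2}

Let $Y(t)$ be a marker at time $t$ after an initial event, and let $T$ be the failure time. Put
\[
V_t(u)=Y(t)-Y(t-u),\qquad V(u)=V_T(u).
\]
Fix $0<\tau_0<\tau_1<\infty$ with $p=P(\tau_0\le T<\tau_1)>0$. The backward mean function of Chan and Wang (2010) is
\[
\mu(u)=E\{V(u)\mid \tau_0\le T<\tau_1\},\qquad 0\le u\le\tau_0 .
\]
They assume that $Y$ has bounded variation, but the definition does not require it. We discuss increases; for a decline, replace $Y$ by $-Y$.

Call $Y$ \emph{driftless} if it is a continuous martingale whose quadratic variation satisfies $\langle Y\rangle_t-\langle Y\rangle_s\le\sigma^2(t-s)$ for $s<t$. The volatility may depend on the past, differ between subjects and vanish after failure. Our upper bounds hold for every random variable $T$, whether or not it is a stopping time.

Our constructions meet stronger requirements. Let $F$ be a survival distribution with density $f$ and with hazard at most $\bar\lambda$ on $[0,\tau_1]$, and let $0<\delta\le\tau_0$. A curve $m$ is \emph{reproducible on $[0,\delta]$} if there is a filtration in which $Y/\sigma$ is a standard Brownian motion, $T$ is a stopping time with distribution $F$, and
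\begin{equation}\label{rep}
E\{V(u)\mid T\}=m(u)\quad\text{a.s. on }\{\tau_0\le T<\tau_1\},\qquad 0\le u\le\delta .
\end{equation}
Thus failure does not anticipate the marker, and the same curve appears in every stratum of survival time.

The competing explanation is the \emph{time-to-death model}
\begin{equation}\label{ttd}
V(u)=m(u)+\sigma B(u),
\end{equation}
where $B$ is a standard Brownian motion independent of $T$. Here every subject follows the terminal trend $m$, and the noise has no bearing on failure.

\section{Backward means of driftless markers}\label{sec3}

\subsection{A bound from the survival distribution}

For $0<h\le\tau_0$, define
\[
\|\mu\|_h^2=\frac1h\sum_{j=1}^{\lfloor\tau_0/h\rfloor}\{\mu(jh)-\mu((j-1)h)\}^2,
\qquad \mathcal E_h=\|\mu\|_h^2/\sigma^2 .
\]
Divide $[\tau_0,\tau_1)$ into consecutive cells of length $h$, the last possibly shorter. Let $p_i$ be the probability that $T$ lies in cell $i$, and put
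\[
H_h=\sum_i\frac{p_i}{p}\log\frac1{p_i}\le\log\frac{\lceil(\tau_1-\tau_0)/h\rceil}{p}.
\]

\begin{theorem}\label{thm:bound}
For every driftless marker, every failure time and every $0<h\le\tau_0$,
\begin{equation}\label{bound}
\mathcal E_h-2\log(2+2\mathcal E_h)\le 2H_h .
\end{equation}
In particular, $\mathcal E_h\le(2+o(1))\log(1/h)$ as $h\downarrow0$.
\end{theorem}

\subsection{Exact reproduction}

Let $m(u)=\int_0^u r(v)\,dv$, where the backward rate $r$ is integrable but may be unbounded near failure.

\begin{theorem}\label{thm:rep}
For each $\beta>1/2$ and integer $k\ge1$ there is a constant $c(\beta,k)>0$ with the following property. If
\begin{equation}\label{suff}
\bar\lambda\int_0^\delta\exp\biggl\{\frac{\beta}{\sigma^2}\int_s^\delta r^2(u)\,du\biggr\}\,ds\le c(\beta,k),
\end{equation}
then $m$ is reproducible on $[0,\delta]$. Moreover, $T$ can be chosen so that, conditionally on $T$ and on the event $\{\tau_0\le T<\tau_1\}$, all joint moments of $\{V(u):u\le\delta\}$ of order at most $k$ equal those under \eqref{ttd}.
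\end{theorem}

The limiting distribution in Theorem 3.1 of Chan and Wang (2010) depends only on $F$, the sampling design and the first two conditional moments of $V$. Taking $k=2$, we see that their estimator has the same target and the same limiting normal distribution under pure selection as under \eqref{ttd}, at any finite set of lags in $[0,\delta]$.

Call $m$ \emph{accelerating} if $r$ is nonnegative and nonincreasing in the lag. For these curves the two theorems meet.

\begin{corollary}\label{cor}
Let $m$ be accelerating, and put
\[
\gamma=\limsup_{s\downarrow0}\frac{\int_s^{\tau_0}r^2(u)\,du}{\sigma^2\log(1/s)} .
\]
\textup{(i)} If $\gamma<2$, then for every $F$ with bounded hazard on $[0,\tau_1]$, $m$ is reproducible on some $[0,\delta]$. If $\bar\lambda$ is small enough, one can take $\delta=\tau_0$.

\noindent\textup{(ii)} If $\gamma>2$, no driftless marker and failure time satisfy $\mu\ge m$ on any interval $[0,\delta]$.
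\end{corollary}

\subsection{The steepest curve}

The curve $\sigma\sqrt{8u}$ has $\gamma=2$. The next theorem shows that it cannot be reached, and how closely it can be approached. Let $-a_*=-2.3381\ldots$ be the largest zero of the Airy function $\Ai$, and put
\[
b_*=\frac{a_*}{2\cdot3^{2/3}}=0.5620\ldots .
\]

\begin{theorem}\label{thm:airy}
\textup{(i)} For every driftless marker and every failure time,
\[
\limsup_{u\downarrow0}\ \log^{2/3}(1/u)\biggl\{1-\frac{\mu(u)}{\sigma\sqrt{8u}}\biggr\}\ge b_* .
\]
\textup{(ii)} For every $F$ with bounded hazard on $[0,\tau_1]$, there is a curve $m$, reproducible on some $[0,\delta]$, such that
\[
m(u)=\sigma\sqrt{8u}\,\biggl\{1-\frac{b_*+o(1)}{\log^{2/3}(1/u)}\biggr\},\qquad u\downarrow0 .
\]
\end{theorem}

Neither constant depends on the survival distribution.

\section{Extensions}\label{sec4}

\subsection{Bounding the drift under incomplete follow-up}

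Suppose that $Y$ is the sum of a driftless marker and a drift process of integrable variation. Let $\mu_D$ be the backward mean of the drift. The function $x-2\log(2+2x)$ is negative on $[0,1]$ and increasing thereafter, so it equals $2H_h$ at a unique $x_h>1$. Theorem \ref{thm:bound} and the triangle inequality give
\begin{equation}\label{drift}
\|\mu_D\|_h\ge\|\mu\|_h-\sigma\sqrt{x_h}.
\end{equation}
Given the volatility bound $\sigma$, the right side can be estimated consistently under the truncation and censoring conditions of Chan and Wang (2010). The product limit estimator supplies the $p_i$. Their estimator, applied to the step process $V(h\lfloor u/h\rfloor)$, supplies the $\mu(jh)$. No model for the dependence of failure on the marker is needed.

\subsection{Recurrent events and costs}

The ceiling relies on continuity. For counts, every integrable terminal surge can be an artifact near failure.

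\begin{theorem}\label{thm:poisson}
Let $\kappa>0$, let $r\ge\kappa$ be integrable on $(0,\tau_0]$, and let $F$ have bounded hazard on $[0,\tau_1]$. For some $\delta>0$ there is a filtration in which $Y$ is a Poisson process of constant rate $\kappa$, $T$ is a stopping time with distribution $F$, and \eqref{rep} holds with $m(u)=\int_0^u r(v)\,dv$.
\end{theorem}

Attaching independent charges of mean one to the events gives the same conclusion for a cost process.

\section{Examples}\label{sec5}

\subsection{Power curves}

Let $m(u)=c\sigma u^\alpha$ with $c>0$ and $0<\alpha\le1$. Near failure, every such curve is reproducible when $\alpha>1/2$, and none is when $\alpha<1/2$. For $\alpha=1/2$ we have $\gamma=c^2/4$. By Corollary \ref{cor} and Theorem \ref{thm:airy}(i), the curve is then reproducible near failure if and only if $c<\sqrt8$.

For comparison, let failure be the first passage of a Brownian marker to a higher level. Given $T$, the process $V/\sigma$ is a three-dimensional Bessel bridge [Williams (1974)], so $\mu(u)\sim\sigma\sqrt{8u/\pi}$. The steepest artifact exceeds this one by the factor $\sqrt\pi$. No individual path is as steep: by Davis (1983) and time reversal, $\liminf_{u\downarrow0}V_t(u)/\sqrt u\le\sigma$ for all $t$ simultaneously, almost surely.

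\subsection{Exponential lifetimes}

Take a mean lifetime of 10 years, $\tau_0=1$, $\tau_1=30$ and $h=1/4$. Then $H_h\approx4.62$ and $x_h\approx16.3$. Since $|\mu(1)|\le\|\mu\|_h$, a mean change of more than $4.1\sigma$ over the final year cannot be due to selection alone.

Now let the hazard $\lambda$ tend to zero, with $\tau_1=1/\lambda$. Fix a curve $m_0$, not necessarily accelerating, whose rate satisfies $\int_0^{\tau_0}r_0^2=\sigma^2$. The supremum of the amplitudes $c$ for which $cm_0$ is reproducible on the whole of $[0,\tau_0]$ is asymptotic to $\sqrt{2\log(1/\lambda)}$. The lower bound follows from \eqref{suff} with $\beta$ close to $1/2$. The upper bound follows from \eqref{bound} with a small fixed $h$, since $\|m_0\|_h\to\sigma$ as $h\downarrow0$. This agrees with the functional law of R\'ev\'esz (1979) for Brownian increments.

\section{Concluding remarks}\label{sec6}

Acceleration of a backward mean is not in itself evidence of drift, even when the survival curve and the backward covariance are also known. For a continuous marker, the size of the curve relative to the volatility can be such evidence. With periodic visits, \eqref{drift} is the usable statement, whereas Theorem \ref{thm:airy} describes the limit of continuous monitoring. Complete forward records may reveal a drift that backward moments do not.

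The failure mechanisms constructed here establish existence and are not proposed as biological models. We have not sought a numerically useful constant in \eqref{suff}. Curves with $\gamma=2$ fall on both sides of the boundary, and we do not classify all of them.

\appendix
\section{Appendix: Proofs}

We take $\sigma=1$. The letter $C$ denotes constants that may change between occurrences.

\subsection{Proof of Theorem \ref{thm:bound}}\label{app1}

Write $d\langle Y\rangle_t=v_t\,dt$ with $v_t\in[0,1]$ predictable. Let $B'$ be a Brownian motion independent of the original probability space. By L\'evy's characterization,
\[
Y(t)-Y(0)+\int_0^t\sqrt{1-v_s}\,dB'(s)
\]
is a Brownian motion. Given the original variables, including $T$, the integral is a centered Gaussian process, so it contributes nothing to $\mu$. Here and in Theorem \ref{thm:airy}(i) we may therefore assume that $Y$ is Brownian.

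Let $J=\lfloor\tau_0/h\rfloor$, let $k_j=\{\mu(jh)-\mu((j-1)h)\}/h$ for $1\le j\le J$, and set $k_0=k_{J+1}=0$. Define
\[
G(t)=\sum_{j=1}^Jk_j\{V_t(jh)-V_t((j-1)h)\}=\sum_{j=0}^J(k_{j+1}-k_j)Y(t-jh).
\]
Both $\operatorname{Var}G(t)$ and $E\{G(T)\mid\tau_0\le T<\tau_1\}$ equal $\mathcal E_h$.

For fixed $t$, the process $G(t+s)-G(t)$, $0\le s\le h$, is a multiple of a Brownian motion, with terminal variance $S=h\sum_j(k_{j+1}-k_j)^2\le4\mathcal E_h$. Since $\operatorname{Var}G$ is constant, the covariance of this increment with $G(t)$ is minus half its variance. Tilting by $\exp\{G(t)-\mathcal E_h/2\}$ therefore gives
\[
E\sup_{0\le s\le h}e^{G(t+s)}=e^{\mathcal E_h/2}\,E\sup_{0\le x\le S}e^{B(x)-x/2}.
\]
Let $z=\sqrt S/2$ and let $\Phi$ be the standard normal distribution function. By the reflection formula, the last expectation is $(2+2z^2)\Phi(z)+2z\Phi'(z)$. The inequality $z\Phi'(z)\le(1+z^2)\{1-\Phi(z)\}$ bounds this by $2+2z^2\le2+2\mathcal E_h$. By Jensen's inequality, if $p_i>0$,
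\[
E\{G(T)\mid T\in\text{cell }i\}\le\log(1/p_i)+\mathcal E_h/2+\log(2+2\mathcal E_h).
\]
Averaging with weights $p_i/p$ proves \eqref{bound}. The last assertion follows because $H_h\le\log(1/h)+C$. \hfill$\square$

\subsection{Construction of failure times}

Let $Y$ be a Brownian motion or a Poisson process, extended independently to negative times. Let $\mathcal F_t$ be the completed $\sigma$-field of its increments up to $t$. A \emph{polynomial} $q$ means a polynomial in finitely many values of a path.

\begin{lemma}\label{lem1}
Let $d\ge\delta$. Let $A$ be a random measure on $(0,d]$ of total mass at most $K$, such that $A(0,t]$ is a.s.\ determined by the increments of $Y$ on $[-d,t]$. Suppose that, for a family of polynomials $q$ in lags at most $\delta$ and numbers $\bar q$, including $q=\bar q=1$,
\begin{equation}\label{palm}
E\int w(t)q(V_t)\,A(dt)=\bar q\int_0^dw(t)\,dt
\end{equation}
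for all bounded Borel $w$. If $2K\bar\lambda\le1$, then after adding independent randomization to $\mathcal F_0$ there is a stopping time $T$ with distribution $F$ such that $E\{q(V)\mid T\}=\bar q$ a.s.\ on $\{\tau_0\le T<\tau_1\}$.
\end{lemma}

\noindent\emph{Proof.}
Generate the failures in $[0,\tau_0]$ independently of $Y$. Subjects who have not failed before $\tau_1$ will receive an independent time from the conditional tail of $F$, so we may set $f=0$ on $[\tau_1,\infty)$. Put $t_j=\tau_0+jd$, $I_j=(t_j,t_{j+1}]$ and $S_j=1-\int_0^{t_j}f$, for $j\ge0$. Choose $f$ so that $f\le\bar\lambda S_j$ throughout $I_j$. Let $A_j$ be the shifted copy of $A$ on $I_j$.

Only subjects in an event $D_j\subset\{T>t_j\}$ may fail in $I_j$. We arrange inductively that $P(T>t_j)=S_j$, that $P(D_j)=S_j/2$, and that $D_j$ depends only on $\mathcal F_{t_j-d}$ and the randomization already used. Obtain $D_0$ from $\{T>t_0\}$ by a fair coin.

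The measure $2S_j^{-1}f(t)A_j(dt)$ has mass at most $2K\bar\lambda\le1$. On $D_j$, let $T$ be the first time in $I_j$, if any, at which its cumulative mass reaches a new independent uniform variable. Both $A_j$ and $q(V_t)$, $t\in I_j$, depend only on increments after $t_j-d$, so they are jointly independent of $D_j$. By \eqref{palm},
\[
E\{w(T)q(V)I(T\in I_j)\}=\bar q\int_{I_j}w(t)f(t)\,dt .
\]
This gives the required density and conditional expectations on $I_j$, and shows that $P(T>t_{j+1})=S_{j+1}$.

The event $\{T>t_j\}\setminus D_j$ has probability $S_j/2$, implies $T>t_{j+1}$, and involves $Y$ only through $\mathcal F_{t_j}$. Retaining it with independent probability $S_{j+1}/S_j$ defines $D_{j+1}$ and completes the induction. \hfill$\square$

\medskip
We will use two facts about log-concave probability measures. First, they are preserved by products, affine maps and weak limits [Pr\'ekopa (1973), Borell (1974)]. Second, for each $k$ there is a constant $C_k\ge1$ such that
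\begin{equation}\label{cw}
(Eq^2)^{1/2}\le C_kE|q|
\end{equation}
for every polynomial of degree at most $k$ in a log-concave random vector of any dimension [Carbery and Wright (2001)]. Put $\eta=1/(8C_k^2)$.

Now let $Y$ be Brownian and put $s_n=\delta e^{-n}$. A \emph{template} is a continuous process $Z$ on $(0,\delta]$ whose increments have log-concave finite-dimensional distributions and, on each $[s_n,\delta]$, have a density $L_n$ with respect to Brownian increments. We take $L_n$ to be a Borel function of those increments. Let $P_N$ be the law of a path on $[0,2\delta]$ that starts at zero, has the increments of $Z$ on $[s_N,\delta]$, and has independent Brownian increments elsewhere. Write $E_N$ for its expectation.

\begin{lemma}\label{lem2}
Suppose that positive constants $g_n$ satisfy
\[
P\{L_n(Z)\le g_n\text{ for all }n\ge1\}\ge1-\eta,\qquad
\Gamma:=\sum_{n\ge1}s_{n-1}g_n\le\frac{\eta}{8\bar\lambda}.
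\]
Then the conclusion of Lemma \ref{lem1} holds for all polynomials $q$ of degree at most $k$, in lags at most $\delta$, for which $\bar q=\lim_NE_Nq$ exists.
\end{lemma}

\noindent\emph{Proof.}
\emph{Step 1: truncation.} Fix $N$ and define
\[
\ell(t)=L_N(V_t)\,I\{L_n(V_t)\le g_n,\ 1\le n\le N\},\qquad J(t)=\int_{t-\delta}^t\ell(t')\,dt' .
\]
Then $\ell\le g_N$ and $E\ell(t)\le1$. For $n\le N$ we have $E\{L_N(V_t)\mid\mathcal F_{t-s_n}\}=L_n(V_t)$, and hence $E\{\ell(t)\mid\mathcal F_{t-s_n}\}\le g_n$. If $s\ge s_n$, then $\ell(t-s)$ is $\mathcal F_{t-s_n}$-measurable, so $E\{\ell(t)\ell(t-s)\}\le g_n$. For $s<s_N$ this expectation is at most $g_N$. Integrating over $s$ gives $E\{\ell(t)J(t)\}\le\Gamma$.

The variable $J(t)$ is a Borel function of $V_t$ on $[0,2\delta]$, and $P_N$ is the law of that path under $L_N(V_t)\,dP$. By Markov's inequality, the set of paths
\[
\mathcal G=\{L_n\le g_n\text{ for }1\le n\le N,\ J\le\Gamma/\eta\}
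\]
satisfies $P_N(\mathcal G^c)\le2\eta$.

\emph{Step 2: restoring the moments.} For $q$ of degree at most $k$, the Cauchy--Schwarz inequality and \eqref{cw} give $E_N(|q|I_{\mathcal G^c})\le E_N|q|/2$. Hence
\[
|E_N(qI_{\mathcal G^c})|\le E_N(|q|I_{\mathcal G}).
\]
The map $qI_{\mathcal G}\mapsto E_N(qI_{\mathcal G^c})$ is thus a well-defined linear functional of norm at most one on a subspace of $L^1(P_N)$. By the Hahn--Banach theorem it is represented by a Borel function $\psi$ with $|\psi|\le1$. The weight $\phi=(1+\psi)I_{\mathcal G}$ takes values in $[0,2]$ and satisfies $E_N(q\phi)=E_Nq$ for all these $q$ simultaneously.

Put $d=2\delta$ and $A_N(dt)=L_N(V_t)\phi(V_t)\,dt$ on $[0,d]$. This measure has the measurability required in Lemma \ref{lem1} and satisfies \eqref{palm} with $E_Nq$ in place of $\bar q$. Its density is at most $2\ell(t)I\{J(t)\le\Gamma/\eta\}$. Consider a closed interval of length $\delta$. Either it has no mass or, since $J$ is continuous, it contains a last point $t^*$ with $J(t^*)\le\Gamma/\eta$. In the second case its mass is at most $2J(t^*)$. The total mass of $A_N$ is therefore at most $K=4\Gamma/\eta$, and $2K\bar\lambda\le1$.

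\emph{Step 3: the limit.} Fix a countable dense subset of $[0,d]$ containing $d$. By weak compactness in $L^2$ and Mazur's lemma, there are convex combinations of $A_N,A_{N+1},\ldots$ whose cumulative masses converge a.s.\ on this set as $N\to\infty$. These measures converge weakly a.s.\ to a measure $A$ of mass at most $K$. Right continuity of the completed Brownian filtration preserves the required measurability.

The process $t\mapsto q(V_t)$ is continuous, and $\sup_{0\le t\le d}|q(V_t)|$ is integrable. Dominated convergence gives \eqref{palm} for continuous $w$, and hence for bounded Borel $w$. Taking $q=1$ shows that $A\{0\}=0$ a.s. Lemma \ref{lem1} now applies. \hfill$\square$

\subsection{Proofs of Theorem \ref{thm:rep} and Corollary \ref{cor}}

Take the Gaussian template $Z=m+B$ and put $e_n=\int_{s_n}^\delta r^2$, which is finite by \eqref{suff}. By the Cameron--Martin formula, the sequence $\log L_n(Z)$ has the law of $B(e_n)+e_n/2$. Choose $a$ with $e^{-(2\beta-1)a}=\eta$. The probability that $B(x)$ ever exceeds $a+(\beta-1/2)x$ is $\eta$, so we may use $g_n=e^{a+\beta e_n}$. Since $s_{n-1}\le5(s_n-s_{n+1})$,
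\[
\Gamma\le5e^a\int_0^\delta\exp\biggl(\beta\int_s^\delta r^2\biggr)ds .
\]
Lemma \ref{lem2} applies with $c(\beta,k)=\eta e^{-a}/40$. Under $P_N$, the path on $[0,\delta]$ is a Brownian motion plus $m(u\vee s_N)-m(s_N)$. Its moments converge to those of $m+B$, which proves Theorem \ref{thm:rep}.

For Corollary \ref{cor}(i), choose $\beta>1/2$ with $\beta\gamma<1$. Then $\exp(\beta\int_s^{\tau_0}r^2)$ is integrable over $(0,\tau_0]$, so \eqref{suff} holds when either $\delta$ or $\bar\lambda$ is small.

For (ii), suppose that $\mu\ge m$ on $[0,\delta]$. The numbers $d_j=m(jh)-m((j-1)h)$, $1\le j\le\delta/h$, are nonnegative and nonincreasing. Summation by parts gives $\sum_jd_j\{\mu(jh)-\mu((j-1)h)\}\ge\sum_jd_j^2$. By the Cauchy--Schwarz inequality,
\[
\mathcal E_h\ge h^{-1}\sum_jd_j^2\ge h\sum_jr^2(jh)\ge\int_h^\delta r^2 .
\]
Theorem \ref{thm:bound} now forces $\gamma\le2$. \hfill$\square$

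\subsection{Proof of Theorem \ref{thm:airy}}

\emph{A martingale in logarithmic lag.} Let $Y$ be Brownian. For $l\ge1$ put $u_l=\delta e^{1-l}$ and
\[
X_t(l)=\int_{u_l}^\delta u^{-1/2}\,dV_t(u).
\]
Integrals of smooth functions against continuous paths are defined by parts, so $X_t(l)$ is jointly continuous. For fixed $t$ it is a standard Brownian motion in $l-1$, and its path up to $l$ is equivalent to the increments of $V_t$ on $[u_l,\delta]$.

For $b>0$ and $0<a\le a_*$, define
\begin{align*}
\chi(l)&=1-bl^{-2/3}-l^{-1}, & \theta(l)&=\sqrt2\,l^{1/3}\chi(l),\\
\varphi(x)&=\Ai(\sqrt2\,3^{-1/3}x-a), & \omega(l)&=\tfrac{\sqrt2}{3}(bl^{-4/3}+2l^{-5/3}),
\end{align*}
and
\begin{equation}\label{psi}
\begin{split}
\Psi(l)&=\int_1^l\{\chi^2(x)+3^{-2/3}ax^{-2/3}\}\,dx\\
&=l+3(3^{-2/3}a-2b)l^{1/3}-2\log l+O(1).
\end{split}
\end{equation}
The function $\varphi$ is positive on $(0,\infty)$ and decays faster than any exponential. Also,
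\begin{equation}\label{ident}
\frac{\varphi''(x)}{2\varphi(x)}=\frac{\sqrt2}{3}x-3^{-2/3}a,\qquad
\theta'(l)-\omega(l)=\frac{\sqrt2}{3}l^{-2/3}.
\end{equation}
Put
\[
R_t(l)=\int_1^lx^{-1/3}\{dX_t(x)-\sqrt2\,\chi(x)\,dx\}.
\]
Fix $t$ and $y>0$, let $\rho=y-R_t$, and let $\nu$ be the first zero of $\rho$. Then $d\rho=l^{-2/3}\theta\,dl-l^{-1/3}dX_t$. Consider
\[
M(l)=\varphi(\rho(l))\exp\biggl\{\Psi(l)-\theta(l)\rho(l)+\int_1^l\omega(x)\rho(x)\,dx\biggr\},
\]
stopped at $\nu$. By It\^o's formula, its drift before $\nu$ is $M$ times
\[
\Psi'-(\theta'-\omega)\rho-\chi^2+l^{-2/3}\frac{\varphi''(\rho)}{2\varphi(\rho)},
\]
which vanishes by \eqref{ident}. On bounded intervals $M\le C\exp(C\sup|\rho|)$, and this bound is integrable. Thus $M$ is a nonnegative martingale.

\medskip\noindent
\emph{Proof of \textup{(i)}.} By Section \ref{app1} we may assume that $Y$ is Brownian. Take $\delta=\tau_0$ and write $\tilde\mu(l)=\mu(u_l)/\sqrt{u_l}$. If (i) fails, there is $b_0\in(0,b_*)$ such that
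\begin{equation}\label{contra}
\tilde\mu(l)\ge\sqrt8\,(1-b_0l^{-2/3})\quad\text{for all large }l.
\end{equation}
Choose $b\in(b_0,b_*)$ and then $a<a_*$ with $3^{-2/3}a>2b$. Now $\varphi(0)>0$, $M(1)\le Ce^{-y}$, and $M(\nu)\ge\varphi(0)e^{\Psi(\nu)}$ when $\nu<\infty$. By optional stopping and \eqref{psi}, for some $\epsilon>0$,
\begin{equation}\label{hit}
P(n-1<\nu\le n)\le C\exp(-y-n-\epsilon n^{1/3}),\qquad n\ge2,
\end{equation}
uniformly in $t$ and $y$.

Let $R_n^*$ be the maximum of $R_t(l)$ over $\tau_0\le t\le\tau_1$ and $1\le l\le n$, and let $R^*=\sup_nR_n^*$. We claim that $ER^*<\infty$. Choose a grid of at most $Ce^nn^5$ points in $[\tau_0,\tau_1]$ with mesh at most $e^{-n}n^{-5}$. Integration by parts gives
\[
\max_{l\le n}|R_t(l)-R_{t'}(l)|\le Ce^{n/2}\max_{u\le\delta}|V_t(u)-V_{t'}(u)|.
\]
By L\'evy's theorem, the modulus of continuity of $Y$ on $[0,\tau_1]$ at distance $s\le1/e$ is at most a random constant times $\sqrt{s\log(1/s)}$. That constant is integrable by Fernique's theorem. Hence there is an integrable $\Xi$ such that, for all $n$, the last display is at most $\Xi n^{-2}$ whenever $|t-t'|\le e^{-n}n^{-5}$.

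Put $y_n=y\sum_{i\le n}i^{-2}<2y$, and suppose that $\Xi\le y$ and $R^*>2y$. Since $R_1^*=0$, there is a first $n\ge2$ with $R_n^*\ge y_n$. Then $R_{n-1}^*<y_{n-1}$, while at some point $t'$ of the $n$th grid, $\max_{l\le n}R_{t'}(l)\ge y_n-yn^{-2}=y_{n-1}$. So $R_{t'}$ first reaches $y_{n-1}$ during $(n-1,n]$. By \eqref{hit},
\[
P(R^*>2y)\le P(\Xi>y)+Ce^{-y}\sum_{n\ge2}n^5e^{-\epsilon n^{1/3}},
\]
which proves the claim.

It follows that $E\{R_T(l)\mid\tau_0\le T<\tau_1\}\le ER^*/p$ for all $l$. Integration by parts shows that the corresponding conditional mean of $X_T(l)$ is $\tilde\mu(1)-\tilde\mu(l)+\frac12\int_1^l\tilde\mu$. That of $R_T(l)$ is therefore
\[
\tilde\mu(1)-l^{-1/3}\tilde\mu(l)+\int_1^l\Bigl\{\bigl(\tfrac12x^{-1/3}-\tfrac13x^{-4/3}\bigr)\tilde\mu(x)-\sqrt2\,x^{-1/3}\chi(x)\Bigr\}dx .
\]
The coefficient of $\tilde\mu(x)$ in the integral is positive, so \eqref{contra} yields
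\[
\sqrt2\,(b-b_0)\log l\le C+l^{-1/3}\tilde\mu(l).
\]
But Corollary \ref{cor}(ii), applied to $3\sqrt u$, shows that $\tilde\mu(l)<3$ along a sequence $l\to\infty$. This is a contradiction.

\medskip\noindent
\emph{Proof of \textup{(ii)}.} Take $a=a_*$ and $b=b_*$. Then $\varphi(0)=0$ and $\Psi(l)=l-2\log l+O(1)$. Drop the subscript $t$. The density process $M(l)/M(1)$ defines a law $Q_y$ for $X$, under which $\rho$ never reaches zero. By Girsanov's theorem, $\rho(l)=\zeta(3l^{1/3}-3)$ under $Q_y$, where $\zeta$ starts at $y$ and has generator
\[
\tfrac12\partial_x^2+(\varphi'/\varphi)\partial_x .
\]
This is the diffusion of Ferrari and Spohn (2005). Its transition density is $e^{2b_*s}K_s(x,x')\varphi(x')/\varphi(x)$, where $K_s$ is the symmetric kernel of Brownian motion killed at zero and at rate $\sqrt2x/3$. Its stationary law $\pi$ has density proportional to $\varphi^2$ on $(0,\infty)$. Draw $y$ from $\pi$, then $X$ from $Q_y$, and define
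\[
Z(u_l)=-\int_1^l\sqrt{u_x}\,dX(x),\qquad\text{where } dX=\sqrt2\,\chi\,dl-l^{1/3}d\rho .
\]

We check that $Z$ is a template. The function $\varphi$ is log-concave on $(0,\infty)$, because $(\log\Ai)''(x)=-\Ai^{-2}(x)\int_x^\infty\Ai^2$. Discretizing time in the Feynman--Kac formula expresses $K_s$ as a pointwise limit of marginals of log-concave functions, so $K_s$ is jointly log-concave [Pr\'ekopa (1973), Brascamp and Lieb (1976)]. The finite-dimensional densities of the stationary $\zeta$ are proportional to $\varphi(x_1)\varphi(x_j)$ times a product of such kernels, and are thus log-concave. Increments of $Z$ are limits of affine functions of finitely many values of $\zeta$, so they inherit this property. Their density on $[s_n,\delta]$ is
\[
L_n=\int L_n^y\,\pi(dy),\qquad L_n^y=M(n+1)/M(1).
\]

Under the joint law of $(y,X)$, we have $\int_1^\infty\omega\rho<\infty$ a.s., since $\omega$ is integrable and $E\rho(l)$ is a finite constant. Also $\varphi$ is bounded, $\rho>0$, and $\theta$ is eventually positive. Hence $\sup_nn^2e^{-n}L_n^y<\infty$ a.s. Both $L_n$ and $L_n^y$ are martingales under the product of $\pi$ and Wiener measure, and $L_n^y$ is the density process of the joint law. Therefore $L_n/L_n^y$ is a nonnegative supermartingale under the joint law and is a.s.\ bounded. Consequently
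\[
\sup_nn^2e^{-n}L_n(Z)<\infty\quad\text{a.s.}
\]
The law of this supremum does not depend on $\delta$. We may thus take $k=1$ and $g_n=Ce^nn^{-2}$ with $C$ independent of $\delta$. Then $\Gamma$ is proportional to $\delta$, and Lemma \ref{lem2} applies when $\delta$ is small.

Finally, since $E\rho(l)$ is constant, $E\{Z(\delta)-Z(u)\}=m(\delta)-m(u)$, where
\[
m(u)=\int_0^u\sqrt{2/s}\ \chi\{1+\log(\delta/s)\}\,ds .
\]
So $E_NV(u)\to m(u)$, and $m$ is reproducible on $[0,\delta]$. Substituting $s=ue^{-x}$ gives
\[
1-\frac{m(u)}{\sqrt{8u}}=\frac12\int_0^\infty e^{-x/2}\bigl[1-\chi\{1+\log(\delta/u)+x\}\bigr]dx\sim\frac{b_*}{\log^{2/3}(1/u)}
\]
by dominated convergence. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:poisson}}

Put $\Pi(u)=\int_0^ue^{\kappa(u-v)}\{r(v)-\kappa\}\,dv$. Then $\Pi'\ge0$ and $\Pi'+\kappa(1-\Pi)=r$ a.e. Take $\delta$ with $\Pi(\delta)\le1$. Call an event at time $x$ \emph{isolated} if there is no event in $[x-\delta,x)$. Isolated events occur at rate $\kappa e^{-\kappa\delta}$. On $(0,2\delta]$ define
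\[
A(dt)=\biggl\{1-\Pi(\delta)+\frac{e^{\kappa\delta}}{\kappa}\sum_{\substack{x\text{ isolated}\\ t-\delta<x<t}}\Pi'(t-x)\biggr\}dt .
\]
Given an isolated event at lag $v$, the mean of $V_t(u)$ is $I(v<u)+\kappa\min(u,v)$ for $u\le\delta$. By Mecke's formula, \eqref{palm} holds for $q=\bar q=1$, and for $q(V)=V(u)$ with
\[
\bar q=\{1-\Pi(\delta)\}\kappa u+\Pi(u)+\kappa\int_0^\delta\min(u,v)\Pi'(v)\,dv .
\]
This expression vanishes at $u=0$ and has derivative $\Pi'+\kappa(1-\Pi)=r$, so it equals $m(u)$.

At most three isolated events lie in $(-\delta,2\delta)$. The mass of $A$ is therefore at most $2\delta+3\kappa^{-1}e^{\kappa\delta}\Pi(\delta)$, which tends to zero with $\delta$. Lemma \ref{lem1} with $d=2\delta$ completes the proof. \hfill$\square$

\end{document}
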